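# iLSTD: Acceleration by Feature Selection Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The iLSTD(λ) algorithm solves the temporal difference equations one weight at a time, and a feature selection mechanism decides which weight comes next. We ask whether this choice alone can change the exponent with which the running time depends on the condition number $\kappa$. With $n$ features, uniform random selection needs order $n\kappa^2$ updates per digit of accuracy. We give three results: (1) an adaptive mechanism that needs only order $n\kappa$ updates, which is optimal, while keeping iLSTD's update rule, a constant positive step size, and $O(n)$ cost per update; (2) a proof that sweeping back and forth needs only order $n\kappa^{3/2}$ updates; and (3) matching lower bounds for every prearranged sequence of sweeps and, when $n$ is large, for every fixed schedule of features and bounded step sizes. Thus the order of the updates is worth a factor of $\sqrt\kappa$, and adapting it to the residual is worth another.

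## 1 Introduction

Policy evaluation with linear features leads to a linear system $A\theta=b$ whose matrix is positive definite but usually not symmetric. The iLSTD(λ) algorithm of Geramifard and colleagues [2007] maintains the residual of this system and repeatedly moves one weight by a multiple of the corresponding residual entry. They proved convergence for unbiased selection mechanisms, such as uniform sampling, and left open the design of a good mechanism.

Asymmetry makes unbiased updates slow. The error can rotate while it decays, and a step along the tangent of a rotation points outward. The step size must then be of order $1/\kappa$, and the number of steps of order $\kappa^2$. The usual remedies change the update, through extrapolation, momentum or negative steps.

In this paper the update is left alone, and we ask how much can be gained by choosing only the index. The table gives the worst-case number of updates needed to reduce the error by a factor $\varepsilon$, in units of $n\log(1/\varepsilon)$.

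| Selection mechanism | Updates | Theorems |
|---|---|---|
| Uniform random (standard) | $\Theta(\kappa^2)$ | 5 |
| Cyclic | $\Omega(\kappa^2)$ | 6 |
| Best prearranged sequence of sweeps, possibly random | $\Theta(\kappa^{3/2})$ | 3, 6 |
| Best fixed schedule of any form, for large $n$ | $\Theta(\kappa^{3/2})$ | 3, 7 |
| Best adaptive mechanism | $\Theta(\kappa)$ | 2, 5 |

Both of the fast mechanisms also converge online, and neither needs a vanishing step size on the averaged residual.

## 2 Background

### 2.1 iLSTD(λ)

Let $\phi_i\in\mathbb R^n$ be the features at time $i$, with at most $k$ non-zero entries. Let $\gamma$ be the discount rate and $z_i=\gamma\lambda z_{i-1}+\phi_i$ the eligibility trace. The algorithm maintains

$$A_t=\sum_{i\le t}z_i(\phi_i-\gamma\phi_{i+1})^T,\qquad b_t=\sum_{i\le t}z_ir_{i+1},\qquad \mu^{(t)}=b_t-A_t\theta .$$

After each transition it makes $m$ updates, each of which selects an index $j$ and adds a multiple of $\mu^{(t)}_j$ to $\theta_j$. On a finite ergodic chain with $\gamma<1$, the averages $A_t/t$ and $b_t/t$ converge with probability 1 [Nedić and Bertsekas, 2003]. The limit matrix is

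$$A=\sum_{p\ge0}(\gamma\lambda)^p\,E\big[\phi_0(\phi_p-\gamma\phi_{p+1})^T\big],\tag{1}$$

with the chain in its stationary distribution. It is positive definite when the features are linearly independent [Tsitsiklis and Van Roy, 1997].

### 2.2 The Cost of a Mechanism

Write $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|$ for entrywise absolute value. Rescaling $A$ is equivalent to rescaling the step size, so we assume:

- **A1.** $x^TAx\ge\sigma\|x\|^2$ for all $x$, where $\sigma=1/\kappa$.
- **A2.** $\|\,|A|\,\|\le1$.

To separate computation from sampling error, we measure speed with $A$ and $b$ frozen at their limits. Put $x=\theta-A^{-1}b$, so that the residual is $\mu=-Ax$. One step is

$$x\leftarrow x+\alpha\mu_je_j,\qquad 0\le\alpha\le2.\tag{2}$$

A constant step size above 2 already diverges for $A=I$. A mechanism may pass, and a pass counts as a step. Its *cost* is the least $N$ such that $E\|x_N\|^2\le\varepsilon^2\|x_0\|^2$ for every $x_0$ and every $A$ satisfying A1 and A2. Mechanisms may be tuned to $n$, $\kappa$ and $\varepsilon$. Asymptotic statements assume $n\ge3$, $\varepsilon\le1/4$, and $\kappa$ above an absolute constant.

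### 2.3 Related Methods

Step (2) is classical relaxation. Frommer and Szyld [2023] analyze its random and greedy versions for Hermitian positive definite and generalized diagonally dominant matrices. The back-and-forth order is that of symmetric over-relaxation [Sheldon, 1955]. Xiao et al. [2021] study its limitations on symmetric systems.

The closest results concern two-block minimax problems. There, alternating the blocks improves $\kappa^2$ to $\kappa$ for quadratics [Zhang et al., 2022] and to $\kappa^{3/2}$ in general [Lee et al., 2024]. Those results use the fact that the coupling between the blocks is skew-symmetric, which a TD matrix need not satisfy.

Rates linear in a condition number are known for methods that alter the update. These include the extragradient method [Korpelevich, 1976], cyclic updates with extrapolation [Song and Diakonikolas, 2023], and, for minimax problems, negative step sizes [Shugart and Altschuler, 2025]. We know of no earlier exponent below 2 for (2) on general positive definite matrices.

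## 3 The New Algorithm with Credit Selection

Algorithm 1 keeps a *credit* vector $c$. The credit records the movement that small steps along the whole residual would have made, less the movement actually made. Feature $i$ has score $\mu_i(c_i+\alpha\mu_i)$. If $c$ were held at zero, this would be the original greedy rule. The parameters are

$$0<\alpha\le1/40,\qquad K=250n,\qquad\beta=\alpha/K.$$

| | **Algorithm 1**: iLSTD(λ) with credit selection | Complexity |
|---|---|---|
| 0 | Initialize iLSTD(λ) and set $c\leftarrow0$ | |
| 1 | **repeat** | |
| 2 | $\quad$ Observe a transition and update $t,z,A_t,\mu^{(t)}$ | $O(kn)$ |
| 3 | $\quad$ **do** $m$ times | |
| 4 | $\qquad\mu\leftarrow\mu^{(t)}/t,\quad c\leftarrow(1-\beta\sigma)c$ | $O(n)$ |
| 5 | $\qquad j\leftarrow\arg\max_i\ \mu_i(c_i+\alpha\mu_i)$ | $O(n)$ |
| 6 | $\qquad d\leftarrow\alpha\mu_je_j$ if the maximum is positive, otherwise $d\leftarrow0$ | $O(1)$ |
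| 7 | $\qquad c\leftarrow c+\beta\mu-d$ | $O(n)$ |
| 8 | $\qquad\theta\leftarrow\theta+d,\quad\mu^{(t)}\leftarrow\mu^{(t)}-A_td$ | $O(n)$ |

**Theorem 1** *Algorithm 1 takes $O((m+k)n)$ operations per transition.*

**Proof** Line 2 adds an outer product with $O(kn)$ non-zero entries to $A_t$ and corrects the residual accordingly. Lines 4–8 are vector operations, since $A_td$ reads a single column. □

The idea is that the virtual iterate $\theta+c$ follows the residual measured at $\theta$. Negative scores mean that $\theta$ is ahead of the virtual iterate in the direction of that residual. By serving the largest score, the mechanism makes the true weights act as the look-ahead point of an extragradient method.

Three earlier ideas contribute. Solodov and Svaiter [1999] showed that an inexact look-ahead point suffices. The credit resembles the memory used in error feedback [Stich et al., 2018]. Serving the largest weighted backlog comes from queueing [Tassiulas and Ephremides, 1992]. Unlike the memory in error feedback, the credit is never added to the weights. In the frozen model, deleting the passes leaves an ordinary run of iLSTD with a constant step size.

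## 4 Convergence

We first treat the frozen model, and then return to the online algorithm.

**Theorem 2** *Under A1 and A2, credit selection satisfies*

$$\|x_{qK}\|^2\le125\,e^{-q\alpha\sigma}\|x_0\|^2\qquad(q=0,1,\dots).$$

*With $\alpha=1/40$, its cost is $O(n\kappa\log(1/\varepsilon))$.*

**Proof** We allow any initial credit and any tie-breaking, including either decision when the largest score is zero. Define

$$\rho=\beta\sigma,\qquad\nu=\tfrac1{124},\qquad w=x+c,\qquad V=\|w\|^2+\nu\|c\|^2.$$

We show that $K$ steps multiply $V$ by at most $e^{-\alpha\sigma}$. This suffices, because $\|x\|^2\le(1+1/\nu)V=125V$, and $V=\|x\|^2$ when $c=0$.

*One step.* Let $c'=(1-\rho)c$, and let $s$ be the positive part of the largest score. Then

$$c'\cdot d+\|d\|^2=\alpha s,\qquad\mu\cdot c'\le ns-\alpha\|\mu\|^2,\qquad\mu\cdot d\ge0.$$

The new vectors are $w_+=(x+c')+\beta\mu$ and $c_+=c'+\beta\mu-d$. Convexity gives $\|x+c'\|^2\le(1-\rho)\|w\|^2+\rho\|x\|^2$, and A1 gives $\beta\mu\cdot x\le-\rho\|x\|^2$. Hence

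$$\begin{aligned}\|w_+\|^2&\le(1-\rho)\|w\|^2+2\beta\mu\cdot c'+\beta^2\|\mu\|^2,\\ \|c_+\|^2&\le(1-\rho)\|c\|^2+2\beta\mu\cdot c'+\beta^2\|\mu\|^2-2\alpha s+3\|d\|^2.\end{aligned}$$

Since $2(1+\nu)\beta n=\nu\alpha$ and $\beta\le\alpha$,

$$V_+\le(1-\rho)V-\alpha\beta\|\mu\|^2-\nu\alpha s+3\nu\|d\|^2.$$

Iterate this over a block of $K$ steps. The factors $(1-\rho)^i$ lie in $[1-\alpha,1]$, so

$$V_K\le e^{-\alpha\sigma}V_0-(1-\alpha)\alpha\beta\sum\|\mu\|^2+\nu\Gamma,\qquad\Gamma=3\sum\|d\|^2-(1-\alpha)\sum\alpha s,\tag{3}$$

where the sums run over the block.

*Much movement forces large scores.* Let $\mu^0$ be the first residual of the block, and put

$$g=\|\mu^0\|,\qquad v=\sum|d|\in\mathbb R^n,\qquad u=|\mu^0|+|A|v.$$

The total variation of $\mu_j$ in the block is at most $(|A|v)_j$, so $|\mu_j|\le u_j$ throughout. By A2,

$$u\cdot v\le g\|v\|+\|v\|^2,\qquad\sum\|d\|^2\le\alpha\,u\cdot v.\tag{4}$$

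Fix $j$. Let $d_1,\dots,d_J$ be the non-zero increments of $x_j$ in the block, and let $a_l$ be the value of $c'_j$ when $d_l$ is chosen. Set $y_l=\operatorname{sgn}(d_l)a_l+|d_l|$. At that step $\alpha s=|d_l|y_l$, and so $y_l\ge0$. Lines 4 and 7 give

$$a_{l+1}=\pi_l(a_l-d_l)+\xi_l,\qquad\pi_l\in[1-\alpha,1],\qquad\sum_l|\xi_l|\le K\beta u_j=\alpha u_j.$$

If $d_l$ and $d_{l+1}$ have the same sign, then

$$y_{l+1}\le\pi_l(y_l-2|d_l|)+|d_{l+1}|+|\xi_l|.$$

If their signs differ, then $y_{l+1}\le2|d_l|+|d_{l+1}|+|\xi_l|$ and $|d_l|+|d_{l+1}|=|d_{l+1}-d_l|$. In both cases,

$$y_{l+1}\le y_l-(1-2\alpha)|d_l|+3|d_{l+1}-d_l|+|\xi_l|.$$

Sum from $l$ to $J-1$. Using $y_J\ge0$, $|d_J|\le\alpha u_j$ and $\sum_l|d_{l+1}-d_l|\le\alpha(|A|v)_j$, we obtain

$$y_l\ge(1-2\alpha)\sum_{i\ge l}|d_i|-3\alpha(|A|v)_j-2\alpha u_j.$$

Multiply by $|d_l|$ and sum over $l$ and $j$. Since $\sum_l|d_l|\sum_{i\ge l}|d_i|\ge v_j^2/2$, A2 and (4) give

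$$\sum\alpha s\ge(\tfrac12-6\alpha)\|v\|^2-2\alpha g\|v\|.$$

Therefore

$$\Gamma\le5\alpha g\|v\|-(\tfrac12-\tfrac{19}2\alpha)\|v\|^2\le5\alpha g\|v\|-\tfrac14\|v\|^2\le25\alpha^2g^2.$$

*Two cases.* If $\|v\|\ge20\alpha g$, then $\Gamma\le0$. Otherwise $\|v\|<g/2$, so $\|\mu\|\ge g/2$ throughout the block, and

$$(1-\alpha)\alpha\beta\sum\|\mu\|^2\ge\tfrac{39}{160}\alpha^2g^2\ge\tfrac{25}{124}\alpha^2g^2\ge\nu\Gamma.$$

In either case (3) gives $V_K\le e^{-\alpha\sigma}V_0$. □

The proof uses only $\mu(x)\cdot x\le-\sigma\|x\|^2$ and an entrywise bound $|\mu(x)-\mu(x')|\le B|x-x'|$, with $B$ non-negative and $\|B\|\le1$. Theorem 2 therefore also holds for nonlinear residuals with these two properties.

Part of the gain is available without looking at the residual.

**Theorem 3** *Assume A1 and A2. Repeat the order $1,\dots,n,n,\dots,1$ with step size $0<\alpha\le\sqrt\sigma/4$. Then*

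$$\|x_{2nq}\|^2\le\tfrac87(1-\alpha\sigma)^q\|x_0\|^2.$$

*With $\alpha=\sqrt\sigma/4$, the cost is $O(n\kappa^{3/2}\log(1/\varepsilon))$.*

**Proof** Let $D$ be the diagonal of $A$. Write $A=L+U$, where $L$ is lower triangular, $U$ is upper triangular, and each has diagonal $D/2$. By A2, both have norm at most 1. The entries of the diagonal matrix $W=2I/\alpha-D$ lie in $[7/(4\alpha),2/\alpha]$.

The forward sweep multiplies $x$ by $I-(W/2+L)^{-1}A$, and the backward sweep by $I-(W/2+U)^{-1}A$. Their combined increment $\Delta=x_+-x$ therefore solves

$$(W/2+L)W^{-1}(W/2+U)\Delta=-Ax.$$

In terms of the midpoint $\bar x=x+\Delta/2$, this reads

$$(W/4+LW^{-1}U)\Delta=-A\bar x.\tag{5}$$

As $\|LW^{-1}U\|\le4\alpha/7$ and $\alpha\le1/4$, equation (5) implies $\|\Delta\|\le\frac52\alpha\|\bar x\|$. In particular $\|x\|^2\le2\|\bar x\|^2$. Taking the inner product of (5) with $\bar x$ gives

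$$\tfrac18\big(x_+^TWx_+-x^TWx\big)\le-\big(\sigma-\tfrac{10}7\alpha^2\big)\|\bar x\|^2\le-\tfrac\sigma4\|x\|^2\le-\tfrac{\alpha\sigma}8x^TWx.$$

Iterate, and use the bounds on the entries of $W$. □

**Theorem 4** *Suppose that $A_t/t\to A$ and $b_t/t\to b$ with probability 1, where $A$ satisfies A1 and A2. For every $m\ge1$, Algorithm 1 converges to $A^{-1}b$ with probability 1. So does the mechanism of Theorem 3, applied to $\mu^{(t)}/t$.*

**Proof** Let $Z=(x,c)$, with $c=0$ for the second mechanism. By the preceding proofs there is a multiple $P$ of $K$ such that any $P$ frozen steps, beginning at a multiple of $K$, shrink $\|Z\|$ by a factor of at least 4.

We claim that for some $\delta>0$ the following holds: if $\|Z_0\|\le R$ and each step uses a residual within $\delta R$ of $-Ax$, then $\|Z_P\|\le R/2$. By homogeneity we may take $R=1$. If the claim failed, we could choose violating runs with $\delta\to0$, identical decisions, and convergent starting points. Their limit would be a frozen run, since all resolutions of ties were allowed. It would have $\|Z_P\|\ge1/2$, a contradiction.

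Now fix a sample path on which the averages converge. Within $P$ steps, $1+\|x\|$ grows by at most a constant factor. The residual errors in the $q$th block are therefore $o(1)(1+\|Z_{qP}\|)$. The claim gives

$$\|Z_{(q+1)P}\|\le\tfrac12\|Z_{qP}\|+o(1)(1+\|Z_{qP}\|).$$

Thus $Z_{qP}\to0$. The blocks have fixed length and vanishing errors, so $x\to0$ within them too. □

## 5 Worst-Case Results

We now show that these exponents are sharp. Each test matrix below is extended by the identity on the remaining features. First we check that the test matrices can all arise in policy evaluation.

**Lemma 1** *Let $0\le\lambda<1$. Every positive definite $A$ has the form (1) for some finite ergodic chain, features, and $\gamma<1$. If $A$ is block diagonal with blocks of size at most $k$, the features can be $k$-sparse.*

**Proof** For orthogonal $Q$, put $f_g(Q)=(I-gQ)(I-g\lambda Q)^{-1}$. Then $f_1(Q)=(I-Q')/(1+\lambda)$, where $Q\mapsto Q'=(Q-\lambda I)(I-\lambda Q)^{-1}$ is a bijection of the orthogonal group. The convex hull of that group is the unit ball of the spectral norm.

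For small $a>0$ we have $\|I-(1+\lambda)aA\|<1$. So $aA$ is interior to the convex hull of finitely many matrices $f_1(Q_i)$. This property survives small perturbations, and matrices of finite order are dense in the orthogonal group. Hence, for every $g<1$ close enough to 1, there is a convex combination $aA=\sum_ip_if_g(Q_i)$ with each $Q_i$ of finite order.

Take $\gamma=\sqrt g$, and let the states be pairs $(i,\phi)$. A *restart* draws $i$ with probability $p_i$ and sets $\phi=\pm(Q_i^T)^le_j$. Here the sign, $j$, and $l$ modulo the order of $Q_i$ are uniform. At each transition the chain replaces $\phi$ by $Q_i^T\phi$ with probability $\gamma$, and otherwise restarts.

The restart distribution is stationary, and $E[\phi_0\phi_p^T]=\gamma^p\sum_ip_iQ_i^p/n$. Thus (1) equals $aA/n$, and rescaling the features gives $A$. For a block diagonal matrix, use a common $g$, let each restart first choose a block, and rescale each block separately. □

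### 5.1 Rotation Problem

These baselines are elementary and are included for comparison. The convergence theorem of Geramifard et al. [2007] covers updates $x\leftarrow x+\beta_tR_t\mu$ in which the random matrix $R_t$ has conditional mean $I$. We call these updates *unbiased*.

**Theorem 5** *With step sizes fixed in advance, the best cost of uniform selection is $\Theta(n\kappa^2\log(1/\varepsilon))$, and unbiased updates need $\Omega(\kappa^2\log(1/\varepsilon))$ rounds. Every mechanism for (2) has cost $\Omega(n\kappa\log(1/\varepsilon))$.*

**Proof** For uniform selection,

$$E\big[\|x_+\|^2\mid x\big]=\|x\|^2-\tfrac{2\alpha}nx^TAx+\tfrac{\alpha^2}n\|Ax\|^2.$$

Taking $\alpha=\sigma$ gives the contraction factor $1-\sigma^2/n$. Conversely, the matrix

$$A=\begin{pmatrix}\sigma&1-\sigma\\ \sigma-1&\sigma\end{pmatrix}$$

has $x^TAx=\sigma\|x\|^2$ and $\|Ax\|^2\ge\|x\|^2/2$. Here the factor is at least $1-2\sigma^2/n$ for every $\alpha$. An unbiased round multiplies $Ex$ by $I-\beta_tA$, and hence multiplies $\|Ex\|^2$ by at least $1-2\sigma^2$.

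For the last claim, take $A=\sigma I$ and $x_0=(1,\dots,1)^T$. Each step multiplies one coordinate by at least $1-2\sigma$. The arithmetic–geometric mean inequality gives $\|x_N\|^2\ge(1-2\sigma)^{2N/n}\|x_0\|^2$. □

### 5.2 Three-Feature Problem

A *sweep* updates every feature once, with a common step size. A *sweeping mechanism* is any sequence of sweeps chosen independently of $A$ and $x_0$. The orders and step sizes may vary and may be random, so random reshuffling is included. The mechanism is *cyclic* if the order never changes.

Splitting methods for differential equations cannot exceed second order with positive steps [Sheng, 1989; Suzuki, 1991]. This suggests an unavoidable cubic error in each sweep. We show that, on one of two matrices, the accumulated error makes the iterates expand, however the sweeps are arranged.

**Theorem 6** *For every $n\ge3$, each sweeping mechanism has cost $\Omega(n\kappa^{3/2}\log(1/\varepsilon))$. Each cyclic mechanism has cost $\Omega(n\kappa^2\log(1/\varepsilon))$.*

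**Proof** Label three features by the cube roots of unity $\zeta_1,\zeta_2,\zeta_3$. Let $h_0\le1/20$ be a small absolute constant. Put $\delta=2\sigma/h_0$, and take $\kappa$ large enough that $\delta\le h_0$. For $\tau=\pm1$, define

$$B_\tau=\delta I+(1-\delta)\mathbf1\mathbf1^T+\tau H,\qquad H_{jl}=\operatorname{Im}(\bar\zeta_j\zeta_l).$$

The matrix $H$ is skew-symmetric, and $B_\tau$ has positive entries and unit diagonal. The matrix $A=h_0B_\tau/2$ satisfies A1 and A2. An update multiplies $x$ by $I-he_je_j^TB_\tau$, with $0\le h\le h_0$. Let $T_\tau$ be the product for any $M$ sweeps. All implied constants below are absolute.

*Running backward.* An update has determinant $1-h$ and inverse $I+\frac h{1-h}e_je_j^TB_\tau$. Apply the inverses in reverse order to $y=\mathbf1$, so that $y$ stays positive. Track

$$Y=\sum_ly_l,\qquad p=\sum_l\zeta_ly_l/Y.$$

Initially $p=0$, and always $|p|\le1$. For the feature $j$ with label $\zeta$, we have $(B_\tau y)_j=Y(1+f)$, where $f=\tau\operatorname{Im}(\bar\zeta p)+O(\delta)$. Its inverse update gives

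$$(1-h)\frac{Y_{\rm new}}Y=1+hf,\qquad p_{\rm new}=p+h(\zeta-p)\frac{1+f}{1+hf}.\tag{6}$$

Let $G_\tau$ be the sum of $\log(1+hf)$ over all updates. Then

$$e^{G_\tau}=\det T_\tau\cdot\tfrac13\mathbf1^TT_\tau^{-1}\mathbf1\le\det T_\tau\cdot\|T_\tau^{-1}\|\le\|T_\tau\|^2.\tag{7}$$

The last inequality holds because $\det T_\tau\cdot\|T_\tau^{-1}\|$ is the product of the two largest singular values.

*One sweep.* Let $p^+$ and $p^-$ be the values of $p$ for the two signs at the start of a sweep, and put $r=h+|p^+|+|p^-|$. Within the sweep, (6) gives

$$\begin{aligned}p_{\rm new}&=p+h\zeta+h\big(\tau\zeta\operatorname{Im}(\bar\zeta p)-p\big)+O(hr^2+h\delta),\\ \log(1+hf)&=h\tau\operatorname{Im}(\bar\zeta p)+O(h^2r^2+h\delta).\end{aligned}$$

These relations are invariant under rotation of the plane. We may thus assume that the sweep visits $\bar\omega,1,\omega$, where $\omega=-\frac12+i\chi\frac{\sqrt3}2$ and $\chi=\pm1$ is its orientation. Up to $O(hr^2+h\delta)$, the successive values are

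$$\begin{aligned}p_1&=p+h\bar\omega+h\big(\tau\bar\omega\operatorname{Im}(\omega p)-p\big),\\ p_2&=p_1+h+h\big(\tau\operatorname{Im}(p+h\bar\omega)-p-h\bar\omega\big),\\ p_3&=p_2+h\omega+h\big(\tau\omega\operatorname{Im}(\bar\omega p)-p+h\omega\big).\end{aligned}$$

The change in $G_\tau$ is $h\tau\operatorname{Im}(\omega p+p_1+\bar\omega p_2)+O(h^2r^2+h\delta)$. Put $\psi=1+i\tau/2$ and $q=-i\chi h/\sqrt3$. Collecting terms yields

$$\Delta p=-3h\psi(p+q)+O(hr^2+h\delta),\tag{8}$$

$$\Delta G_\tau=-\tau\chi\tfrac{\sqrt3}2(h^2+h^3)+3h\tau\operatorname{Im}(\bar q\psi p)+\tfrac34h^3+O(h^2r^2+h\delta).\tag{9}$$

Let $P=\max(|p^+|,|p^-|)$. By (8), for an absolute constant $C$,

$$P_{\rm new}\le(1-2h)P+Ch\big(h_0+(h_0+2P)^2\big).$$

If $(1+2C)^2h_0\le1$, induction gives $P\le Ch_0$. Thus $r=O(h_0)$ in every sweep.

*Adding the two signs.* Write $p^\pm=u\pm iv/2$ with $u,v$ complex, and let $\langle u,v\rangle=\operatorname{Re}(\bar uv)$. Equation (8) becomes

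$$\Delta u=-3h(u-v/4+q),\qquad\Delta v=-3h(u+v+q),$$

up to $O(hr^2+h\delta)$. Equation (9) gives

$$\Delta(G_++G_-)=3h\big(\tfrac32|q|^2+\langle q,u+v\rangle\big)+O(hr^3+h\delta).$$

Subtract the change in the rotation-invariant potential $\Phi=(|u|^2+|v|^2)/2$ and complete the square:

$$\Delta(G_++G_--\Phi)=3h\Big(\tfrac{11}{16}\big|u+v+\tfrac{16}{11}q\big|^2+\tfrac5{16}|u-v|^2+\tfrac1{22}|q|^2\Big)+O(hr^3+h\delta).$$

The quadratic form is positive definite and $|q|^2=h^2/3$, so the form is at least a constant times $r^2$. For small enough $h_0$ it absorbs the $O(hr^3)$ term. The right side is then at least $c_1h^3-C_1h\delta$ for absolute $c_1,C_1>0$. This is at least $-O(\delta^{3/2})$ for every $h\ge0$.

The potential starts at zero and is non-negative. Summing over the sweeps and using (7), we obtain

$$\tfrac12\big(\|T_+\|^2+\|T_-\|^2\big)\ge\|T_+\|\|T_-\|\ge\exp\big(-O(M\sigma^{3/2})\big).$$

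This holds for every realization of the mechanism. An unfinished sweep leaves at least a fraction $(1-3h_0)^3\ge1/2$ of the norm of any vector. Averaging over the two signs and the three unit starting vectors, some choice satisfies

$$E\|x_N\|^2\ge\tfrac1{12}\exp\big(-O(N\sigma^{3/2}/n)\big).$$

This proves the first claim.

For a cyclic mechanism $\chi$ is constant. Choose $\tau=-\chi$. For small $h_0$, equation (9) gives $\Delta G_\tau\ge h^2/2-O(h\delta)\ge-O(\delta^2)$, and the second claim follows in the same way. □

### 5.3 Chain Problem

A schedule might try to escape Theorem 6 by updating features at unequal and changing rates. When there are many features, this does not help. A *fixed schedule* is any deterministic sequence of indices and step sizes in $[0,2]$, chosen independently of $A$ and $x_0$.

**Theorem 7** *Let $\kappa\ge40$, and let $N_n$ be the least cost of a fixed schedule on $n$ features. Then*

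$$\liminf_{n\to\infty}\frac{N_n}n\ge\frac{\kappa^{3/2}\log(1/\varepsilon)}{1500}.$$

**Proof** Suppose that $N_n\le Mn/2$ for infinitely many $n$.

*Finding sweeps inside the schedule.* Fix $\ell\ge3$. At least $n/2$ features are updated at most $M$ times. By the pigeonhole principle, a growing number of them have the same number of updates and have lists of step sizes that agree up to $o(1)$. Color each pair $j<i$ of these features by the way their updates interleave. The number of colors is bounded in terms of $M$. For large $n$, Ramsey's theorem gives $\ell$ features whose pairs all have one color. Relabel them $1,\dots,\ell$ in order, and let $t_i(p)$ be the time of the $p$th update of feature $i$.

For each $p$, the time $t_i(p)$ is monotone in $i$. Call $p$ and $p+1$ *linked* if $t_j(p+1)<t_i(p)$ for some $i\ne j$. If they are not linked, all $p$th updates precede all $(p+1)$st updates. If they are linked through a pair $j<i$, the inequality holds for all such pairs, and both $t_i(p)$ and $t_i(p+1)$ increase with $i$. If they are linked through a pair $j>i$, both decrease.

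A maximal run of linked indices therefore has a single direction. Suppose that it is increasing and starts at $p$. For each $p'$ in the run, $t_j(p')<t_i(p)$ whenever $j<i$. This follows by induction from $t_1(p'+1)<t_2(p')<t_3(p)$ and the common color. During the run, then, feature 1 makes all its updates, then feature 2, and so on.

On these features, the schedule thus consists of at most $M$ forward or backward sweeps, in which a feature may be updated several times in succession. Let $n\to\infty$ along a subsequence on which the pattern is constant and the step sizes converge. We obtain such a schedule on $\ell$ features, with the same step sizes for each feature. By continuity, its product matrix has norm at most $\varepsilon$ for every $\ell\times\ell$ matrix satisfying A1 and A2.

*The test matrix.* Let $S$ be the lower shift matrix, let $\delta=20\sigma\le1/2$, and set

$$B=(3+\delta)I+L+U,\qquad L=2S,\qquad U=2S^T+2(S^T)^2,\qquad A=B/20.$$

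The symmetric part of $B$ is the Toeplitz matrix with symbol $\delta+|1+\zeta+\zeta^2|^2$, so A1 holds. The row and column sums of $B$ are below 20, so A2 holds.

Consecutive updates of one feature, with step sizes $\alpha_i$, combine into $x_j\leftarrow x_j-h(Bx)_j$, where

$$1-h(3+\delta)=\prod_i\big(1-\alpha_i(3+\delta)/20\big).$$

In particular $0\le h\le1/3$. A forward sweep has matrix

$$(I+hL)^{-1}\big((1-h(3+\delta))I-hU\big),$$

and a backward sweep exchanges $L$ and $U$.

Let $\ell\to\infty$ along a subsequence with constant pattern and convergent step sizes. The polynomials $1+2hz$ and $1+2hz+2hz^2$ have no zeros with $|z|<\sqrt{3/2}$. So each triangular factor, including each inverse, is a finite section of a bounded convolution operator on $\mathbb Z$, and the symbols converge uniformly. Centered finite sections are uniformly bounded and converge strongly. Hence the product of the limiting symbols has modulus at most $\varepsilon$ on the unit circle.

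At $\zeta=e^{2\pi i/3}$, the symbols of $L$ and $U$ are $-1+i\sqrt3$ and $-2$. The forward and backward sweeps have symbols

$$g_F=\frac{1-h-h\delta}{1-h+i\sqrt3h},\qquad g_B=\frac{1-2h-h\delta-i\sqrt3h}{1-2h}.$$

Reversing the order of the rows and columns of $A$ exchanges $g_F$ and $g_B$. Applying the bound to both matrices gives $\prod|g_Fg_B|^2\le\varepsilon^4$, with one factor per sweep. On the other hand,

$$\begin{aligned}|g_Fg_B|^2&\ge(1-3h\delta)^4\,\frac{1+3h^2/(1-2h)^2}{1+3h^2/(1-h)^2}\\ &=(1-3h\delta)^4\left(1+\frac{3h^3(2-3h)}{(1-2h)^2(1-2h+4h^2)}\right)\\ &\ge(1-3h\delta)^4(1+3h^3).\end{aligned}$$

Its logarithm is at least $2h^3-24h\delta\ge-32\delta^{3/2}$. Therefore $M/2\ge\log(1/\varepsilon)/(16\delta^{3/2})$. The theorem follows since $16\cdot20^{3/2}<1500$. □

## 6 Conclusion

The selection mechanism in iLSTD(λ) determines the exponent of the condition number. It is 2 for uniform selection, $3/2$ for the best prearranged sweeps, and 1 for the best adaptive mechanism. The unbiasedness behind the original convergence proof rules out both improvements. Credit selection attains the optimal exponent without changing the update or the order of its cost.

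These are worst-case counts of updates, and we report no experiments. The constant in Theorem 2 is large, and the mechanism needs a valid $\sigma$ and a bound on $\|\,|A|\,\|$, which can exceed $\|A\|$. The gain arises when rotation dominates. If $\|Ax\|^2\le Cx^TAx$ with $C$ moderate, the identity in the proof of Theorem 5 shows that uniform selection is already linear in $\kappa$.

Two questions remain. Theorem 7 needs very large $n$ and a deterministic schedule, and we do not know whether schedules that are not made of sweeps can beat $3/2$ in small dimension or with randomization. We also do not know whether Theorem 2 holds with $\|A\|\le1$ in place of A2.

## References

[Frommer and Szyld, 2023] A. Frommer and D. B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. *Numerical Algorithms*, 92, 2023. arXiv:2209.03757.

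[Geramifard et al., 2007] A. Geramifard, M. Bowling, M. Zinkevich, and R. S. Sutton. iLSTD: Eligibility traces and convergence analysis. In *Advances in Neural Information Processing Systems 19*, pages 441–448, 2007.

[Korpelevich, 1976] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12, 1976.

[Lee et al., 2024] J. Lee, H. Cho, and C. Yun. Fundamental benefit of alternating updates in minimax optimization. In *ICML*, 2024. arXiv:2402.10475.

[Nedić and Bertsekas, 2003] A. Nedić and D. P. Bertsekas. Least squares policy evaluation algorithms with linear function approximation. *Discrete Event Dynamic Systems*, 13, 2003.

[Sheldon, 1955] J. W. Sheldon. On the numerical solution of elliptic difference equations. *Mathematical Tables and Other Aids to Computation*, 9, 1955.

[Sheng, 1989] Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA Journal of Numerical Analysis*, 9, 1989.

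[Shugart and Altschuler, 2025] H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

[Solodov and Svaiter, 1999] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7, 1999.

[Song and Diakonikolas, 2023] C. Song and J. Diakonikolas. Cyclic coordinate dual averaging with extrapolation. *SIAM Journal on Optimization*, 33, 2023. arXiv:2102.13244.

[Stich et al., 2018] S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. In *Advances in Neural Information Processing Systems 31*, 2018.

[Suzuki, 1991] M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. *Journal of Mathematical Physics*, 32, 1991.

[Tassiulas and Ephremides, 1992] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37, 1992.

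[Tsitsiklis and Van Roy, 1997] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[Xiao et al., 2021] P. Xiao, Z. Xiao, and R. Sun. Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366; journal version in *SIAM Journal on Optimization*, 2021.

[Zhang et al., 2022] G. Zhang, Y. Wang, L. Lessard, and R. Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. In *AISTATS*, 2022.
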